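# One Node or Brute Force: The Complexity of Branch-and-Cut for Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for sparse principal component analysis (SPCA) attach a binary indicator to each feature, relax the model to a semidefinite program, and then branch or cut. We determine when this approach succeeds in the spiked covariance model with $n$ features, $m$ samples and sparsity $\log^2 n\le k\le n^{\delta}$. If $m$ exceeds a large multiple of $k^2\log n$, a mixed-integer semidefinite program (MISDP) of Li and Xie is solved at the root node. If $m$ lies between $k\log n$ and a small multiple of $k^2\log n$, then every polynomial-size indicator formulation with data-independent constraints needs $n^{(1-\varepsilon)k}$ nodes or Benders cuts. This is essentially the number of supports. The lower bound is unconditional, allows arbitrary disjunctions on the indicators, and holds even if the optimal solution is supplied. We also give an exact algorithm outside this framework that runs in time $n^{O(1+k^2\log n/m)}$ once $m$ exceeds a large multiple of $k\log n$.

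*Key words:* Sparse PCA, Branch-and-Cut, Benders Decomposition, Semidefinite Extended Formulations, Average-Case Complexity

## 1. Introduction

We investigate the cost of proving optimality in sparse principal component analysis:

$$\text{(SPCA)}\qquad w^*:=\max_{x\in\mathbb R^n}\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}. \tag{1}$$

Here $A_{ij}=c_i^\top c_j/m$, and the column $c_i\in\mathbb R^m$ holds $m$ observations of feature $i$. Enumeration solves (1) with $\binom nk$ eigenvalue computations.

Li and Xie [21] proposed two exact MISDPs and a branch-and-cut algorithm to avoid this enumeration, and they asked for a better understanding of the gaps of their relaxations. Behind that request lies a question common to the whole line of work. How much enumeration can be saved by a stronger formulation, a better branching rule or better Benders cuts?

We answer it in the standard benchmark, the *spiked model*. The $m$ observations are independent draws from $\mathcal N(0,\Sigma)$ with $\Sigma=I+\theta v^*v^{*\top}$. The signal strength $\theta>0$ is a constant, and $v^*$ has entries $\pm1/\sqrt k$ on a set $S^*$ of size $k$ and zeros elsewhere. Within a constant factor of $m=k^2\log n$, the cost jumps from one node to nearly complete enumeration.

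### 1.1. Summary of Main Contributions and Organization

Setting an indicator to one permits a feature to be used, but does not force it to be used. A node with even $\varepsilon k$ undecided positions therefore contains a full SPCA problem, which its relaxation has to bound. We show that no compact relaxation can do so at any node with enough free features.

(i) Section 2 defines certificates that include branch-and-bound trees with arbitrary disjunctions and Benders decompositions with a free master problem. It reduces lower bounds on their size to a question about faces of the hypersimplex.

(ii) Section 3 proves the main result, Theorem 1. With any polynomial-size indicator formulation, proving $w^*\le\delta k\sqrt{\log n/m}$ takes $n^{(1-\varepsilon)k}$ nodes. The order of this threshold and the exponent are both best possible.

(iii) Section 4 shows that the second MISDP of [21] has no integrality gap when $m\ge C_0k^2\log n$. Its sample requirement is thus optimal among all these formulations, up to a constant factor.

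(iv) Section 5 gives an exact algorithm whose running time changes gradually with $m$. At $m=k^2$ it takes quasi-polynomial time, while the lower bound for branch-and-cut is $n^{(1-\varepsilon)k}$.

**Table 1.** Cost of solving (1) in the spiked model, with high probability, for $\log^2n\le k\le n^\delta$

| Method | $C_0k\log n\le m\le\delta k^2\log n$ | $m\ge C_0k^2\log n$ |
|---|---|---|
| Best indicator formulation of size $n^C$, $C\ge3$ | at least $n^{(1-\varepsilon)k}$ nodes | one node |
| MISDP (2) of this paper, from [21] | at least $n^{(1-\varepsilon)k}$ nodes | one node |
| MISDP (3) of this paper, from [21] | at least $n^{(1-\varepsilon)k}$ nodes | at least $n^{(1-\varepsilon)k}$ nodes if $m\le n^{\varepsilon/3}$ |
| Algorithm 1 | time $n^{O(k^2\log n/m)}$ | polynomial time |

### 1.2. Relevant Literature

**Exact Mixed-Integer Programs.** Branch-and-bound for SPCA goes back to [23] and was developed in [4]. MISDP formulations appear in [7, 15, 21]. Sufficient conditions for optimality are given in [11], and the quality of other relaxations is studied in [1, 9]. We know of no earlier sharp bound on the number of nodes or cuts that these methods need.

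**Limits of Convex Relaxations.** Failure in the regime $m\ll k^2$ is known for the basic semidefinite relaxation [19] and for sum-of-squares relaxations [17, 22, 26]. Berthet and Rigollet [5] obtained hardness of detection from the planted clique conjecture. Worst-case size lower bounds for arbitrary semidefinite formulations were proved by Lee, Raghavendra and Steurer [20]; see also [29]. These results do not treat a search tree chosen after the data are seen.

The closest technique to ours is that of [20]. Lemma 3 is a primal version of their degree reduction, applied to the data columns instead of the decision variables. Our weights follow the pseudo-calibration idea of [2], and our rescaling plays the role of the one in [8]. Lemma 4 is a form of the conditioning argument of [24, 27].

**Lower Bounds for Branch-and-Bound.** Exponential lower bounds for linear integer programs with general or sparse disjunctions appear in [3, 10, 12]. Like [10], we count the inequalities that any proof must use. Our bound holds for every compact formulation, on the natural random instances, and with the sharp exponent.

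**Subexponential Algorithms.** The planted support can be recovered in time $\exp(\widetilde O(k^2/m))$ by enumerating small seeds [13, 16]. Sparse eigenvalues can be bounded in similar time by examining small submatrices [14, 18]. Algorithm 1 combines these two ideas with a test for exact optimality in (1).

**Notation.** We write $L=\log n$ and $\overline Z=\{z\in[0,1]^n:\sum_iz_i\le k\}$. The indicator vector of $S$ is $\mathbf 1_S$. The standard Gaussian measure on $\mathbb R^m$ is $\gamma$, and KL denotes relative entropy. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{(s)}$ is the largest spectral norm of an $s\times s$ submatrix, principal or not. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

## 2. Indicator Formulations and Their Certificates

### 2.1. The Model

**Definition 1.** An *indicator formulation of size $r$* consists of linear equations and an $r\times r$ linear matrix inequality $\mathcal L(z,X,y)\succeq0$. The variables are $z\in\mathbb R^n$, a symmetric $n\times n$ matrix $X$, and any number of auxiliary variables $y$. We require that

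(i) the constraints do not depend on $A$ and imply $0\le z_i\le1$ for all $i$; and

(ii) whenever $|S|=k$ and $x$ is a unit vector supported in $S$, the point $(\mathbf 1_S,xx^\top,y)$ is feasible for some $y$.

Its *value function* is the concave function $H(z):=\sup\{\operatorname{tr}(AX):(z,X,y)\text{ is feasible}\}$.

The definition includes the MISDPs of [7, 15] and every fixed level of the sum-of-squares hierarchy in $(z,x)$. It also includes formulation (15) of [21], which has size $O(n^2)$ and value function

$$\max_{X\succeq0}\Big\{\operatorname{tr}(AX):\ \operatorname{tr}X=1,\ \ \sum_jX_{ij}^2\le X_{ii}z_i,\ \ \Big(\sum_j|X_{ij}|\Big)^2\le kX_{ii}z_i\ \ \forall i\Big\}. \tag{2}$$

The first family of inequalities comes from [6] and the second from [21].

Formulation (6) of [21] has a different objective, so we treat it separately. Write $A_{ij}=b_i^\top b_j$ with $b_i\in\mathbb R^d$ and $d=\operatorname{rank}A$. Its value function is

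$$\max_{X,W_i\succeq0}\Big\{\sum_ib_i^\top W_ib_i:\ \operatorname{tr}X=1,\ \ W_i\preceq X,\ \ \operatorname{tr}W_i=z_i\ \ \forall i\Big\}. \tag{3}$$

**Definition 2.** A *$\lambda$-certificate* for $H$ is a collection of convex subsets of $\overline Z$ that covers all $\mathbf 1_S$ with $|S|=k$, such that $H\le\lambda$ on each member. Let $\tau(H,\lambda)$ be the least number of members, or $\infty$ if there is no certificate.

We make three remarks about this definition.

(a) Suppose a branch-and-bound tree proves $w^*\le\lambda$ by branching on $z$. Its leaves form a $\lambda$-certificate. The disjunctions and any cuts in $z$ are arbitrary, and they may be chosen from the data with unlimited computation.

(b) Suppose Benders cuts $H(z)\le a_t^\top z+\beta_t$, valid on $\overline Z$, bring the master problem's integer optimum down to $\lambda$. Then the sets $\{z\in\overline Z:a_t^\top z+\beta_t\le\lambda\}$ form a $\lambda$-certificate. Hence $\tau$ bounds the number of cuts from below, however the master problem is solved. The closed-form cuts of [21] are cuts of this kind for (3).

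(c) An exact formulation has $\tau(H,w^*)\le\binom nk$, because singletons form a certificate.

### 2.2. From Arbitrary Disjunctions to Faces

Fix $1\le\kappa\le k$. For disjoint $U,R\subseteq[n]$ with $|U|=k-\kappa$, the *face* $(U,R)$ is the set of $z\in[0,1]^n$ that equal one on $U$, vanish outside $U\cup R$, and satisfy $\sum_{i\in R}z_i=\kappa$.

**Lemma 1.** *Let $H$ be concave and let $\kappa\le M\le n-k$. If every face $(U,R)$ with $|R|=M$ contains a point where $H>\lambda$, then*

$$\tau(H,\lambda)\ge2^{-k}\Big(\frac n{M+k}\Big)^{k-\kappa+1}.$$

*Proof.* Choose one such point in each face and call it a witness. Let $\mathcal F$ be the family of $k$-sets covered by one member of a certificate, and assume it is nonempty. We have $H\le\lambda$ on the convex hull of $\{\mathbf 1_S:S\in\mathcal F\}$ and $H>\lambda$ on the convex hull of the witnesses. These two polytopes are disjoint. Hence some vector $a$ satisfies $a^\top\mathbf 1_S<a^\top z$ for all $S\in\mathcal F$ and all witnesses $z$.

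Let $R_0$ index the $M+k$ smallest entries of $a$. Suppose that some $S\in\mathcal F$ has at least $\kappa$ elements outside $R_0$. Delete $\kappa$ of them to obtain $U$, and choose $R\subseteq R_0\setminus U$ of size $M$. The witness $z$ of $(U,R)$ satisfies

$$a^\top z\le a^\top\mathbf 1_U+\kappa\max_{i\in R_0}a_i\le a^\top\mathbf 1_S,$$

which is a contradiction.

Every $S\in\mathcal F$ therefore has at least $k-\kappa+1$ elements in $R_0$. A uniformly random $k$-set has this property with probability at most $2^k((M+k)/n)^{k-\kappa+1}$. Since the members cover all $k$-sets, the bound follows. □

For formulation (3) the witnesses are explicit.

**Proposition 1.** *Let $A\succeq0$ have rank $d$ and a positive diagonal, and let $\lambda>0$. Put $\kappa=\lfloor\lambda/\min_iA_{ii}\rfloor+1$, and suppose that $\kappa\le k$ and $\kappa d+k\le n$. Then the value function (3) satisfies*

$$\tau(H,\lambda)\ge2^{-k}\Big(\frac n{\kappa d+k}\Big)^{k-\kappa+1}.$$

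*Proof.* On a face with $|R|=\kappa d$, take $X=I/d$. For $i\in R$, take $z_i=1/d$ and $W_i=b_ib_i^\top/(dA_{ii})$. Take $W_i=X$ for $i\in U$, and $W_i=0$ for all remaining $i$. This point is feasible, and its value is at least $\kappa\min_iA_{ii}>\lambda$. Apply Lemma 1. □

## 3. A Lower Bound for Every Compact Formulation

**Theorem 1.** *For every $C\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let*

$$\log^2n\le k\le n^\delta,\qquad m\ge k\log n,\qquad1\le\lambda\le\delta k\sqrt{\log n/m},$$

*and fix an indicator formulation of size at most $n^C$. Suppose that the columns outside a fixed set of at most $k$ features are independent with law $\gamma$. The other columns are arbitrary. Then, with high probability,*

$$\tau(H,\lambda)\ge n^{(1-\varepsilon)k}.$$

We note two consequences for pure noise.

(a) The range of $\lambda$ has the right order. Every feasible point of (2) with $z\in\overline Z$ satisfies $\sum_{i,j}|X_{ij}|\le k$ [21, proof of Proposition 4]. So a single node proves $w^*\le1+O(k\sqrt{\log n/m})$.

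(b) For $m=\lceil k\log n\rceil$ we have $w^*=O(1)$ with high probability. A multiplicative gap of $\Omega(\sqrt k)$ then persists until $n^{(1-\varepsilon)k}$ nodes have been explored.

By Lemma 1, we need a witness in every face, including faces chosen after seeing the data. Such a choice can bias each column by $O(\log n)$ in relative entropy. We therefore construct witnesses for biased independent columns first, and then reduce the general case to that one.

Throughout this section $n$ is large in terms of $C$ and $\varepsilon$, and all $o(1)$ terms are uniform in the other choices. Put

$$\alpha=\frac\varepsilon{10},\qquad J=\Big\lceil\frac{8(C+1)}\alpha\Big\rceil,\qquad p=\Big\lceil\frac{40(800J+1)}\alpha\Big\rceil,$$

$$N=\lceil n^\alpha\rceil,\qquad K=N^{1/8},\qquad\kappa=\Big\lceil\frac{\varepsilon k}3\Big\rceil,\qquad\eta^2=\frac{144\lambda}\kappa.$$

The hypotheses give $\eta^2\le(432\delta/\varepsilon)\sqrt{L/m}$, $m\ge L^3$ and $\eta^2m\ge144L$. We may thus fix $\delta\le\varepsilon/10$ so small that

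$$(2k+1)^{2J}\le N^{1/32},\qquad2p^2J^2m\eta^4\le L,\qquad n^{800\eta^2}\le2. \tag{4}$$

### 3.1. Signed Weights on Supports

Let $\Omega=\{c\in\mathbb R^m:3m/4\le\|c\|_2^2\le2m\}$. Call a probability measure $\nu$ *admissible* if $\nu(\Omega)=1$ and $\mathrm{KL}(\nu\|\gamma)\le36L$. For a set $S$ of size $\kappa$, put

$$x_S=\frac{\mathbf 1_S}{\sqrt\kappa},\qquad a_S=x_S^\top Ax_S=\frac1{\kappa m}\Big\|\sum_{i\in S}c_i\Big\|_2^2.$$

If the columns lie in $\Omega$, then $0\le a_S\le2\kappa$.

The next lemma gives weights that imitate a planted spike on $S$, as far as functions of a few columns can tell.

**Lemma 2.** *Let the columns $c_i$, $i\in S$, be independent with admissible laws. There are functions $q_S$ and $\tilde q_S$ of these columns such that*

*(i) $\mathbb E q_S=1$ and $\mathbb E[q_Sa_S]\ge4\lambda$;*

*(ii) $\mathbb E[q_S\phi]\ge0$ whenever $\phi\ge0$ is a finite sum of bounded functions of at most $2J$ columns each; and*

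*(iii) $|\tilde q_S|\le K$ and $\mathbb E|q_S-\tilde q_S|\le n^{-C-2}$.*

*Proof.* See Appendix A.1. □

### 3.2. Signed Averages Remain Feasible

In this subsection $W$ is a set of $N$ features whose columns are independent with admissible laws. We write $\mathbb E$ for expectation over the columns, and $\mathbb E_S$ for the average over all $\kappa$-subsets $S$ of $W$.

**Lemma 3.** *Let $V_S\succeq0$ be fixed matrices of order $r\le n^C$ with $\mathbb E_SV_S\preceq I$ and $\operatorname{tr}V_S\le r$ for every $S$. Then $F:=\mathbb E_S[\tilde q_SV_S]$ satisfies $F\succeq-I$ with probability $1-o(1)$.*

*Proof.* **Step 1. A polynomial that detects negative eigenvalues.** We have $\|F\|\le K$. Let $\ell=\lceil K^3\rceil$, and for $|t|\le K$ define

$$\psi(t)=\Pr\Big[\mathrm{Bin}\Big(\ell,\frac12-\frac t{2K}\Big)\ge\ell\Big(\frac12+\frac1{4K}\Big)\Big].$$

This is a polynomial of degree at most $\ell$ with values in $[0,1]$. Hoeffding's inequality gives $\psi\le e^{-K/8}$ on $[0,K]$ and $\psi\ge1/2$ on $[-K,-1]$. With $B=\psi(F)$, we have $\|B\|\le1$ and

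$$\mathbb E\operatorname{tr}(FB^2)\le-\tfrac14\Pr[\lambda_{\min}(F)\le-1]+rKe^{-K/4}. \tag{5}$$

It suffices to show that the left side is at least $-o(1)$.

**Step 2. Few columns of a random support interact.** Let $\mathsf E_i$ be the operator that averages over column $i$. Consider the Hoeffding decomposition

$$B=\sum_{T\subseteq W}B^{=T},\qquad B^{=T}=\prod_{i\in T}(1-\mathsf E_i)\prod_{i\in W\setminus T}\mathsf E_i\,B.$$

Its terms are orthogonal in $L^2$. The matrix $B$ is a sum of functions of at most $\ell\kappa$ columns each, so $B^{=T}=0$ when $|T|>\ell\kappa$. Put

$$B_S=\sum_{T:\,|T\cap S|\le J}B^{=T}=\sum_{T\subseteq S,\ |T|\le J}\ \prod_{i\in T}(1-\mathsf E_i)\prod_{i\in S\setminus T}\mathsf E_i\,B.$$

The second expression gives the pointwise bound $\|B_S\|\le(2\kappa+1)^J\le K$.

For $|T|\le\ell\kappa$, the fraction of sets $S$ with $|T\cap S|>J$ is at most $(\ell\kappa^2/N)^{J+1}\le N^{-J/2}$. Orthogonality and $\|B\|_F^2\le r$ then yield

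$$\mathbb E_S\mathbb E\|B-B_S\|_F^2\le rN^{-J/2}. \tag{6}$$

**Step 3. Positivity.** We have

$$\mathbb E\operatorname{tr}(FB^2)=\mathbb E_S\mathbb E\Big[q_S\operatorname{tr}(V_SB_S^2)+(\tilde q_S-q_S)\operatorname{tr}(V_SB_S^2)+\tilde q_S\operatorname{tr}\big(V_S(B^2-B_S^2)\big)\Big].$$

Fix the columns outside $S$. Then $\operatorname{tr}(V_SB_S^2)$ is nonnegative and is a sum of bounded functions of at most $2J$ columns each. By Lemma 2(ii), the first term contributes a nonnegative amount.

By Lemma 2(iii), the second term contributes at most $n^{-C-2}rK^2=o(1)$ in absolute value.

Finally, $\|B^2-B_S^2\|\le2K\|B-B_S\|_F$. By (6), the third term contributes at most $2K^2r^{3/2}N^{-J/4}$ in absolute value. This is $o(1)$ because $N^{J/4}\ge n^{2C+2}$. Now (5) proves the lemma. □

Call a face $(U,R)$ *live* if the formulation has a feasible point $(z,X,y)$ such that $z$ lies in the face, $X$ vanishes outside $R\times R$, and $\operatorname{tr}(AX)>\lambda$. This is an open condition on the columns in $R$ alone. A live face stays live when $R$ is enlarged.

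**Proposition 2.** *For each $U$ of size $k-\kappa$ disjoint from $W$, the face $(U,W)$ is live with probability $1-o(1)$.*

*Proof.* For each $\kappa$-set $S\subseteq W$, fix a feasible point $\omega_S=(\mathbf 1_{U\cup S},x_Sx_S^\top,y_S)$. Let $V_S=\mathcal L(\omega_S)\succeq0$. These matrices do not depend on the data. Restrict them to the sum of their ranges, and let $r$ be its dimension.

Let $\omega_0$ be a convex combination of the $\omega_S$ that maximizes the determinant of $V_0=\mathcal L(\omega_0)$. First-order optimality gives $\operatorname{tr}(V_0^{-1}V_S)\le r$ for every $S$. After a congruence we may assume that $V_0+\mathbb E_SV_S=I$. Then $\mathbb E_SV_S\preceq I$ and $\operatorname{tr}V_S\le\operatorname{tr}(V_0^{-1}V_S)\le r$, so Lemma 3 applies.

Next consider the averages $\mathbb E_S\tilde q_S$ and $\mathbb E_S[\tilde q_Sa_S]$. Terms with disjoint supports are independent, and two random supports meet with probability at most $\kappa^2/N$. Both averages therefore have variance at most $4\kappa^4K^2/N=o(1)$. By Lemma 2 and Chebyshev's inequality, with probability $1-o(1)$,

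$$\mathbb E_S\tilde q_S=1+o(1),\qquad\mathbb E_S[\tilde q_Sa_S]\ge4\lambda-o(1).$$

Assume that these estimates hold and that $F\succeq-I$. Define

$$\omega=(z,X,y)=\frac{\mathbb E_S[\tilde q_S\omega_S]+\omega_0+\mathbb E_S\omega_S}{\mathbb E_S\tilde q_S+2}.$$

This is an affine combination of the $\omega_S$, so it satisfies every linear equation that they share. Moreover, $\mathcal L(\omega)=(F+I)/(\mathbb E_S\tilde q_S+2)\succeq0$. Thus $\omega$ is feasible, $z$ lies in the face, and $X$ vanishes outside $W\times W$.

The points $\omega_0$ and $\mathbb E_S\omega_S$ have nonnegative objective values. Hence

$$\operatorname{tr}(AX)\ge\frac{4\lambda-o(1)}{3+o(1)}>\lambda.\qquad\square$$

### 3.3. From One Face to All Faces

The next lemma turns the failure probability $o(1)$ into one small enough for a union bound.

**Lemma 4.** *Let $M=(2N)^3$, and let $\mathcal E\subseteq\Omega^M$ be closed with $\gamma^{\otimes M}(\mathcal E)\ge n^{-3M}$. Then there are a set $W$ of $N$ coordinates and admissible laws $\nu_i$, $i\in W$, such that the projection of $\mathcal E$ onto $W$ has probability $1-o(1)$ under $\bigotimes_{i\in W}\nu_i$.*

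*Proof.* See Appendix A.2. □

*Proof of Theorem 1.* Fix a face $(U,R)$ in which $R$ consists of $M=(2N)^3$ Gaussian features. Let $\mathcal E$ be the event that their columns lie in $\Omega$ and the face is not live.

Suppose that $\Pr[\mathcal E]\ge n^{-3M}$. Lemma 4 then gives $W\subseteq R$ and admissible laws under which $(U,W)$ fails to be live with probability $1-o(1)$. This contradicts Proposition 2. Hence $\Pr[\mathcal E]<n^{-3M}$.

There are at most $n^{k+M}\le n^{2M}$ such faces. Since $m\ge L^3$, all Gaussian columns lie in $\Omega$ with high probability. So with high probability all these faces are live. Then every face with $|R|=M+k$ is live, because $R$ contains $M$ Gaussian features.

We have $M+2k\le n^{\varepsilon/3}$ and $k-\kappa+1\ge(1-\varepsilon/3)k$. Lemma 1 gives

$$\tau(H,\lambda)\ge2^{-k}n^{(1-\varepsilon/3)^2k}\ge n^{(1-\varepsilon)k}.\qquad\square$$

## 4. The All-or-Nothing Threshold

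### 4.1. A Test for Exact Optimality

Given a $k$-set $S$, let $w$ be the largest eigenvalue of $A_{S,S}$. Let $v$ be a corresponding unit eigenvector, padded with zeros. Define

$$\zeta=Av-wv,\qquad D=A-I-(w-1)vv^\top.$$

For $1\le s\le k$, we say that $S$ *passes the test at level $s$* if

$$\min_{i\in S}|v_i|\ge\frac1{2\sqrt k}\qquad\text{and}\qquad\frac{33k}s\|D\|_{(s)}+16\sqrt k\,\|\zeta\|_\infty\le w-1. \tag{7}$$

**Proposition 3.** *For every symmetric $A$, the following hold.*

*(i) If $S$ passes the test at some level, then $w=w^*$.*

*(ii) If $S$ passes at level one, then the value function (2) is at most $w^*$ on all of $\overline Z$.*

*Proof.* Let $z\in\overline Z$ and let $X$ be feasible in (2). Put $P=I-vv^\top$, $Y=PXP$ and $t=\operatorname{tr}Y=1-v^\top Xv$. The vector $\zeta=Dv$ vanishes on $S$. Hence $A-wI=PDP+\zeta v^\top+v\zeta^\top-(w-1)P$, and

$$\operatorname{tr}(AX)-w=\operatorname{tr}(DY)+2\zeta^\top Xv-(w-1)t. \tag{8}$$

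We first bound the indicator mass outside $S$. If $i\in S$ and $X_{ii}\ge v_i^2/4$, then (2) gives

$$1-z_i\le\frac{(X-X^2)_{ii}}{X_{ii}}\le16k\,(X-X^2)_{ii}.$$

Here $X-X^2\succeq0$ and $\operatorname{tr}(X-X^2)\le1-(1-t)^2\le2t$. So the values $1-z_i$ over these indices sum to at most $32kt$.

Every other $i\in S$ has $(\sqrt{X_{ii}}-|v_i|)^2\ge1/(16k)$. There are at most $32kt$ such indices, since

$$\sum_i\big(\sqrt{X_{ii}}-|v_i|\big)^2\le2-2\sqrt{v^\top Xv}\le2t.$$

Therefore $\sum_{i\notin S}z_i\le\sum_{i\in S}(1-z_i)\le64kt$. Also $\sum_{i\notin S}X_{ii}=\sum_{i\notin S}Y_{ii}\le t$. The Cauchy–Schwarz inequality gives

$$\sum_{i\notin S}\sqrt{X_{ii}z_i}\le8\sqrt k\,t. \tag{9}$$

Since $|(Xv)_i|\le\sqrt{X_{ii}z_i}$, the middle term of (8) is at most $16\sqrt k\,\|\zeta\|_\infty t$.

**Part (i).** Take $X=xx^\top$ for an optimal $x$, and let $z$ indicate its support. Then $Y=yy^\top$, where $y=Px$ has at most $2k$ nonzero entries and $\|y\|_2^2=t$. Split the support of $y$ into at most $3k/s$ blocks of size at most $s$. This gives $y^\top Dy\le(3k/s)\|D\|_{(s)}t$. By (7) and (8), $w^*\le w$.

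**Part (ii).** For $i\notin S$ we have $Y_{ij}=X_{ij}-(Xv)_iv_j$. Using both families of inequalities in (2), we obtain $\sum_j|Y_{ij}|\le2\sqrt{kX_{ii}z_i}$.

By (9), the rows outside $S$ contribute at most $16kt$ to $\sum_{i,j}|Y_{ij}|$, and so do the columns outside $S$. The block $S\times S$ contributes at most $kt$, because $Y\succeq0$. Hence $\operatorname{tr}(DY)\le33k\|D\|_{(1)}t$, and (8) gives $\operatorname{tr}(AX)\le w=w^*$. □

### 4.2. The Threshold in the Spiked Model

**Lemma 5.** *For each $\theta>0$ there is $C_0\ge1$ such that the following hold with high probability in the spiked model with $k\ge\log n$.*

*(i) If $m\ge kL$, then $w^*\le C_0$ and $\min_iA_{ii}\ge1/2$.*

*(ii) If $m\ge C_0kL$, then $S^*$ passes the test at level $s_0=\lceil C_0k^2L/m\rceil$.*

*(iii) If $m\ge C_0kL$, there is $y\in\{0,\pm1\}^n$ with $s_0$ nonzero entries such that every entry of $|(A-I)y|$ in $S^*$ exceeds every entry outside $S^*$.*

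*Proof.* See Appendix A.3. □

**Theorem 2.** *For all $\theta>0$, $C\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following hold in the spiked model with $\log^2n\le k\le n^\delta$.*

*(i) If $m\ge C_0k^2\log n$, then formulation (2) has $\tau(H,w^*)=1$ with high probability.*

*(ii) If $k\log n\le m\le\delta k^2\log n$, then each indicator formulation of size at most $n^C$ has $\tau(H,2w^*)\ge n^{(1-\varepsilon)k}$ with high probability.*

*Proof.* In Part (i) we have $s_0=1$, so Lemma 5(ii) and Proposition 3(ii) apply.

For Part (ii), let $\delta_1$ be the constant of Theorem 1, and put $\delta=(\delta_1/(2C_0))^2$. Then $\lambda=2C_0$ lies in the range of Theorem 1. The columns outside $S^*$ are independent with law $\gamma$. Lemma 5(i) gives $2w^*\le\lambda$, and $\tau$ is nonincreasing in its second argument. □

Lemma 5(i) also shows that Proposition 1 applies with $\lambda=w^*$ and $\kappa=O(1)$. Since $d\le m$, formulation (3) needs $n^{(1-\varepsilon)k}$ nodes whenever $k\log n\le m\le n^{\varepsilon/3}$. This range includes instances that formulation (2) solves at the root.

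## 5. An Exact Algorithm Beyond the Barrier

The test (7) can be evaluated directly in time $n^{O(s)}$. This leads to the following algorithm.

**Algorithm 1.** Exact algorithm for SPCA (1)

```
Input: covariance matrix A and sparsity k
for s = 1, ..., k do
    for each y in {0, +1, -1}^n with s nonzero entries do
        Let S index the k largest entries of |(A - I)y|
        if S passes test (7) at level s then return S
    end for
end for
Enumerate all k-sets and return the best one
```

**Theorem 3.** *Algorithm 1 returns an optimal support for every input. In the spiked model with $k\ge\log n$ and $m\ge C_0k\log n$, it uses $n^{O(1+k^2\log n/m)}$ arithmetic operations and eigenvalue computations with high probability.*

*Proof.* Correctness follows from Proposition 3(i). Stage $s$ examines at most $(2n)^s$ vectors $y$, and at most $n^{2s}$ submatrices for each. By Lemma 5(ii) and (iii), the algorithm stops by stage $s_0$ with high probability. □

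When $m/(k\log n)\to\infty$, the running time is $n^{o(k)}$. If also $m\le\delta k^2\log n$, branch-and-cut needs $n^{(1-\varepsilon)k}$ nodes on the same instances. In this range the enumeration in Theorem 2 is a cost of the method rather than of the problem.

## 6. Conclusion

In the spiked model, branch-and-cut on a compact indicator formulation has a threshold at $m\asymp k^2\log n$. Above it, a formulation of Li and Xie needs no branching. Below it, no choice of formulation, disjunctions or Benders cuts improves substantially on the exponent of enumeration.

The constant $\delta$ is small and depends on the size exponent $C$, and we have not tried to optimize it. Theorem 1 does not cover:

- constraints that depend on the data, such as the eigenvector equation in the mixed-integer linear program of [21];
- branching on variables other than $z$;
- integrality-based cuts that involve the entries of $X$ or $y$;
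- rules that discard supports by dominance.

A solver that avoids the barrier must leave our model, for example through one of these devices or a superpolynomial bounding step as in Algorithm 1. It remains open which of the four devices suffice.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Let $\nu_i$ be the law of $c_i$, and let $f_i=d\nu_i/d\gamma$. Let $\Phi(c,u)$ be the density of $\mathcal N(\eta u,(1-\eta^2)I)$ with respect to $\gamma$, evaluated at $c$. This kernel is symmetric in $c$ and $u$. Nelson's hypercontractive inequality [25] states that the operator $f\mapsto\int\Phi(c,\cdot)f(c)\,d\gamma(c)$ has norm one from $L^{1+\eta^2}(\gamma)$ to $L^2(\gamma)$.

**Step 1. Planting a common factor.** Let $\chi_i(c,u)$ be the indicator that $f_i(c)\le n^{400}$ and $c^\top u\ge\eta m/2$. Define

$$Z_i(u)=\int\Phi(c,u)\chi_i(c,u)\,d\nu_i(c),\qquad h_i(c,u)=\frac{\Phi(c,u)\chi_i(c,u)}{\max\{1,Z_i(u)\}}+\big(1-Z_i(u)\big)_+.$$

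For every $u$, the function $h_i(\cdot,u)$ is a probability density with respect to $\nu_i$. The *planted law* first draws $u\sim\gamma$ and then draws the columns independently with these densities. Write $\mathbb E_*$ for its expectation.

Since $f\log f\ge-1/e$, admissibility gives

$$\nu_i(f_i>n^{400})\le\frac{36L+1}{400L}\le0.0925.$$

Fix $c\in\Omega$ and let $u\sim\mathcal N(\eta c,(1-\eta^2)I)$. Then $c^\top u$ has mean at least $3\eta m/4$ and variance at most $2m$. It is therefore below $\eta m/2$ with probability at most $32/(\eta^2m)=o(1)$. By the symmetry of $\Phi$, we get $\mathbb E_uZ_i\ge0.9$.

Hypercontractivity and (4) give

$$\mathbb E_uZ_i^2\le\big\|f_i\mathbf 1\{f_i\le n^{400}\}\big\|_{1+\eta^2}^2\le n^{800\eta^2}\le2.$$

The inequality $\min\{1,Z\}\ge Z-Z^2/4$ now yields $\mathbb E_u\min\{1,Z_i\}\ge0.4$.

The mean $\bar c_i$ of $\nu_i$ has norm at most $\sqrt{2m}$. Since $\eta^2m\to\infty$,

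$$\mathbb E_*[c_i^\top u]\ge\frac{\eta m}2\,\mathbb E_u\min\{1,Z_i\}-\mathbb E_u|\bar c_i^\top u|\ge0.2\,\eta m-\sqrt{2m}\ge\frac{\eta m}6.$$

By the Cauchy–Schwarz inequality and $\mathbb E\|u\|_2^2=m$,

$$\mathbb E_*a_S\ge\frac{(\kappa\eta m/6)^2}{\kappa m\cdot m}=\frac{\kappa\eta^2}{36}=4\lambda. \tag{10}$$

**Step 2. Keeping the small marginals.** For $T\subseteq S$, the planted marginal on $T$ has density $g_T=\mathbb E_u\prod_{i\in T}h_i(c_i,u)$ with respect to $\bigotimes_{i\in T}\nu_i$. Define

$$q_S=\sum_{T\subseteq S,\ |T|\le2J}\ \sum_{T'\subseteq T}(-1)^{|T|-|T'|}g_{T'}.$$

Each inner sum averages to zero over any one column in $T$. Möbius inversion therefore gives $\mathbb E[q_S\mid(c_i)_{i\in T}]=g_T$ whenever $|T|\le2J$.

It follows that $\mathbb E[q_S\phi]=\mathbb E_*\phi$ for every finite sum $\phi$ of bounded functions of at most $2J$ columns each. This proves Part (ii). Taking $\phi=1$ and $\phi=a_S$, and using (10), proves Part (i).

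**Step 3. Moments.** For $|T|\le2J$, put $G_T=\mathbb E_u\prod_{i\in T}\Phi(c_i,u)$. This is the likelihood ratio of $m$ independent $\mathcal N(0,I+\Delta)$ vectors against standard Gaussian vectors, where $\Delta$ has zero diagonal and off-diagonal entries $\eta^2$.

We have $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F\le2J\eta^2\le1/(2p)$. A Gaussian integral, together with $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, gives

$$\int G_T^p\,d\gamma^{\otimes T}=\Big[\det(I+\Delta)^{p-1}\det\big(I-(p-1)\Delta\big)\Big]^{-m/2}\le\exp\Big(\frac{mp^2\|\Delta\|_F^2}2\Big)\le n.$$

The last inequality uses (4).

Since $h_i\le1+\Phi\,\mathbf 1\{f_i\le n^{400}\}$, we have

$$g_T\le\sum_{T'\subseteq T}G_{T'}\prod_{i\in T'}\mathbf 1\{f_i\le n^{400}\}.$$

Taking norms in $L^p(\bigotimes_i\nu_i)$, we obtain $\|g_T\|_p\le4^Jn^{(800J+1)/p}\le N^{1/32}$. The definition of $q_S$ has at most $(2\kappa+1)^{2J}\le N^{1/32}$ terms, so $\|q_S\|_p\le N^{1/16}$.

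Set $\tilde q_S=q_S\mathbf 1\{|q_S|\le K\}$. Then

$$\mathbb E|q_S-\tilde q_S|\le K\big(\|q_S\|_p/K\big)^p\le KN^{-p/16}\le n^{-C-2}.$$

This proves Part (iii). □

### A.2 Proof of Lemma 4

Let $\mu$ be $\gamma^{\otimes M}$ conditioned on $\mathcal E$. Then $\mathrm{KL}(\mu\|\gamma^{\otimes M})\le3ML$. Draw the columns from $\mu$, and independently draw a uniformly random order of the coordinates.

Let $d_t$ be the expected relative entropy, with respect to $\gamma$, of the law of the $t$-th column given the order and the earlier columns. The chain rule gives $\sum_td_t\le3ML$.

Condition on the order and the first $t$ columns, and consider the next $j$ columns. Let $\mathcal I_{t,j}$ be the relative entropy of their joint law with respect to the product of their marginals. Because the order is uniform, each marginal has expected relative entropy $d_{t+1}$ with respect to $\gamma$. Hence

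$$0\le\mathbb E\,\mathcal I_{t,j}=\sum_{i=1}^j(d_{t+i}-d_{t+1}).$$

Taking $j=2$ shows that $d_t$ is nondecreasing. It follows that $d_t\le6L$ for $t\le M/2$.

The first $M/2$ positions split into $2N^2$ consecutive windows of length $2N$. Across at least one window, $d_t$ increases by at most $3L/N^2$. For that window, $\mathbb E\,\mathcal I_{t,2N}\le6L/N$.

By Markov's inequality, we can fix the order and the earlier columns so that:

- $\mathcal I_{t,2N}\le18L/N$;
- the $2N$ marginals have average relative entropy at most $18L$; and
- the conditional law of all the columns is concentrated on $\mathcal E$.

At least $N$ of these marginals have relative entropy at most $36L$, and so are admissible. Let $W$ index $N$ of them. Their joint law is concentrated on the projection of $\mathcal E$. By Pinsker's inequality, it is within total variation distance $3\sqrt{L/N}=o(1)$ of the product of the marginals. □

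### A.3 Proof of Lemma 5

Below, $c$ denotes constants that depend only on $\theta$, and all estimates hold with high probability. For $m\ge kL$, Bernstein's inequality and the usual net argument [28, Chapters 2 and 4] give

$$\|A-\Sigma\|_{(s)}\le c\sqrt{sL/m}\quad(1\le s\le k),\qquad\|(A-\Sigma)_{S^*,S^*}\|\le c\sqrt{k/m}. \tag{11}$$

For any one fixed vector $y$, Bernstein's inequality also gives

$$\|(A-\Sigma)y\|_\infty\le c\|y\|_2\sqrt{L/m}. \tag{12}$$

**Part (i).** Apply (11) with $s=k$ and with $s=1$.

**Part (ii).** Take $S=S^*$ and put $\rho=\sqrt{kL/m}\le C_0^{-1/2}$. Note that $s_0\le k$. By (11), $|w-1-\theta|\le c\rho$.

Choose the sign of $v$ so that $v^\top v^*\ge0$, and let $v^\perp$ be its component orthogonal to $v^*$. The Davis–Kahan theorem and (11) give $\|v^\perp\|_2\le c\sqrt{k/m}$.

The law of $A_{S^*,S^*}$ is invariant under orthogonal maps that fix $v^*$. Hence the direction of $v^\perp$ is uniform in a subspace of dimension $k-1$, and $\|v^\perp\|_\infty\le c\sqrt{L/k}\,\|v^\perp\|_2$. Since $1-v^\top v^*\le\|v^\perp\|_2^2$, we obtain

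$$\|v-v^*\|_\infty\le c\rho/\sqrt k.$$

For large $C_0$, this gives the first condition in (7).

Given the columns in $S^*$, each $\zeta_i$ with $i\notin S^*$ has law $\mathcal N(0,w/m)$. Thus $\sqrt k\,\|\zeta\|_\infty\le c\rho$.

Every entry of $\theta v^*v^{*\top}-(w-1)vv^\top$ is at most $c\rho/k$ in absolute value. Together with (11), this gives $\|D\|_{(s)}\le c\sqrt{sL/m}+cs\rho/k$.

At $s=s_0$, the left side of the second condition in (7) is therefore at most

$$c\Big(k\sqrt{\frac L{s_0m}}+\rho\Big)\le\frac{2c}{\sqrt{C_0}}.$$

For large $C_0$, this is at most $\theta/2\le w-1$.

**Part (iii).** Let $y$ equal the signs of $v^*$ on a fixed $s_0$-subset of $S^*$, and zero elsewhere. The entries of $(\Sigma-I)y$ have magnitude $\theta s_0/k$ on $S^*$ and vanish outside it. By (12), the entries of $(A-I)y$ differ from these by at most $c\sqrt{s_0L/m}$. For large $C_0$, this error is less than $\theta s_0/(2k)$. □
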